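# Determining DAG Equivalence in the Presence of Deterministic Variables: Polynomial Time with Latent Variables, coNP-Complete with Selection Bias

Claude

*Autonomous unpublished manuscript*

In the terminology of Geiger, Verma and Pearl (1990), a vertex of a directed acyclic graph (DAG) is **deterministic** if its value is required to be a function of the values of its parents. Totals, ratios and thresholded scores are everyday examples. Spirtes and Richardson (1997) treated DAGs with latent variables and selection bias but no deterministic vertices. They proved that two such DAGs entail the same conditional independence relations among the observed variables exactly when their mixed ancestral graphs (MAGs) have the same basic colliders, and they derived a polynomial time test. We give a necessary and sufficient condition for equivalence when there may also be deterministic vertices, with functional dependence counted among the relations to be compared. The condition can be checked in polynomial time if there is no selection, and more generally if the observed deterministic variables that influence selection are nested only to a bounded depth. This class contains every DAG considered by Spirtes and Richardson. Without a bound on the depth, we show that equivalence is coNP-complete even when no variable is latent.

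Let the vertices of a DAG $G$ be partitioned into observed variables $\mathbf O$, selection variables $\mathbf S$ and latent variables $\mathbf L$. Let any set $\mathbf D$ of vertices be marked as deterministic. A distribution of finite-valued variables is **compatible** with $G$ if it factorizes according to $G$ and each member of $\mathbf D$ is a function of its parents. The functions are not assumed to be invertible. For $X,Y,Z\subseteq\mathbf O$, say that $G$ **entails** the statement $X\perp Y\mid Z$ if $X$ and $Y$ are independent given $Z\cup\mathbf S$ in every compatible distribution. The three sets need not be disjoint; thus $x\perp x\mid Z$ says that $x$ is a function of $Z\cup\mathbf S$. Two DAGs with the same $\mathbf O$, but possibly different $\mathbf S$, $\mathbf L$ and $\mathbf D$, are **conditional independence equivalent** if they entail the same statements. When neither has a deterministic vertex, this is the relation studied by Spirtes and Richardson.

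Later work on that relation has produced other criteria and faster tests (Ali, Richardson and Spirtes 2009; Hu and Evans 2020). Wienöbst, Bannach and Liśkiewicz (2022) compare two MAGs on $m$ vertices in $O(m^3)$ time. For DAGs with $n$ vertices, $e$ edges and $m$ observed variables, the total is then $O(m^2(n+e))$ if each MAG is formed with one linear time separation test per pair. For deterministic vertices, Geiger, Verma and Pearl (1990) showed how to decide whether a single statement is entailed. They also derived all entailed statements from a short list, which settles equivalence when every variable is observed. Li et al. (2024) study causal discovery with deterministic relations. We know of no earlier polynomial time equivalence test that allows deterministic variables together with latent variables or selection.

The existing methods do not carry over. In each of the following examples, $q$ is the only deterministic vertex.

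(i) The DAG $p\to q\to w$ entails $w\perp p\mid q$ and $w\perp q\mid p$, but not $w\perp p$. This violates the intersection property, so no MAG represents these relations. Reversing both arrows leaves the basic colliders unchanged but destroys $w\perp q\mid p$.

(ii) Consider $p\to q\to v\leftarrow \ell\to w\leftarrow p$, with $\ell$ latent, and $p\to q\to v\to w\leftarrow p$. Their MAGs have the same adjacencies, and $v$ is an unshielded collider in only one. Nevertheless the DAGs are equivalent, by Theorem 1 below. So having the same basic colliders is neither sufficient nor necessary.

(iii) One might instead check the pairwise Markov property of Sadeghi and Lauritzen (2014), but its sufficiency depends on intersection. Adding $q\to v$ to $p\to q\to r\to v$ preserves all three pairwise statements, $p\perp r\mid q$, $p\perp v\mid\{q,r\}$ and $q\perp v\mid\{p,r\}$. It destroys $p\perp v\mid r$.

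## Basic Statements

Call a DAG **reduced** if none of its latent vertices is deterministic. Any DAG can be reduced in $O(n^3)$ time without changing what it entails (Lemma 1). The following definitions are for reduced DAGs, and apply to other DAGs through their reductions.

An observed vertex $q$ is **derived** if it is deterministic and has no latent parent. Write $P(q)$ for its set of observed parents. A **chain** is the vertex set of a directed path $c_0\to\dots\to c_j$, with $j\ge0$, whose vertices are observed, where $c_0$ is not derived and $c_1,\dots,c_j$ are derived.

Let $\mathrm{An}(X)$ be the set of ancestors of $X$, including $X$ itself, and put
$$\mathrm{An}_{\mathbf O}(X)=\mathbf O\cap \mathrm{An}(X\cup\mathbf S),\qquad U=\mathrm{An}_{\mathbf O}(\emptyset).$$
So $U$ consists of the observed variables that influence selection. A chain contained in $U$ is a **selected chain**. A set $A\subseteq\mathbf O$ is **ancestral** if $A=\mathrm{An}_{\mathbf O}(A)$. A vertex of $A\setminus U$ is **terminal** in $A$ if it is an ancestor of no other member of $A$.

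For ancestral $A$, define an undirected graph $H_A$ on $A$. Two vertices are adjacent in $H_A$ if the moral graph of $\mathrm{An}(A\cup\mathbf S)$ has a path between them whose interior vertices, if any, are all latent. Let $N_A(C)$ be the set of vertices outside $C$ that have a neighbor in $C$ in $H_A$.

The **basic statements** of $G$ are of three kinds.

**(B1)** $q\perp q\mid P(q)$, for each derived vertex $q$.

**(B2)** $v\perp A\setminus(\{v\}\cup N_A(v))\mid N_A(v)$, whenever $A=\mathrm{An}_{\mathbf O}(\{u,v\})$ for observed $u,v$, possibly equal, and $v$ is terminal in $A$.

**(B3)** $C\perp U\setminus(C\cup N_U(C))\mid N_U(C)$, for each selected chain $C$.

**Theorem 1:** Two DAGs with the same observed variables, and arbitrary latent, selection and deterministic variables, are conditional independence equivalent if and only if each entails the basic statements of the other.

In example (ii), the nontrivial basic statements are $q\perp q\mid p$, $v\perp p\mid q$, $w\perp q\mid p$ and $w\perp q\mid\{p,v\}$. Both graphs entail all four.

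Statements of the kind (B2) come from the ordered local Markov property of Richardson (2003), which can contain exponentially many of them. Kang and Tian (2009) used the composition property to shorten that list, obtaining a linear number of statements for a restricted class of graphs. Lemma 5 shows that, in the absence of selection, composition makes our list of at most $m^2$ statements sufficient for every graph. It does not use intersection, and so it also applies, for instance, to singular Gaussian distributions.

For a pair of reduced DAGs, let $n$, $e$, $\pi$ and $k$ be the larger of their numbers of vertices, edges, selected chains, and derived vertices in $U$, respectively. Let the **depth** $d$ be the largest number of derived vertices on a selected chain in either DAG, or $0$ if there is no selected chain. Let $m=|\mathbf O|$.

**Theorem 2:** (a) Equivalence of reduced DAGs can be decided in time $O((m^2+\pi)(n+e))$, and $\pi\le\min(m^{d+1},\,m2^k)$. In particular, the time is $O(m^2(n+e))$ when $d\le1$. (b) For every fixed bound on $d$, deciding equivalence of DAGs, reduced or not, is complete for nondeterministic logarithmic space (NL). It is NL-hard even when $\mathbf D=\mathbf S=\emptyset$.

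We have $d=0$ whenever there is no selection, however the latent and deterministic variables are arranged. We also have $d=0$ whenever there are no deterministic variables. In that case part (a) matches, but does not improve, the $O(m^2(n+e))$ bound described above, while part (b) identifies the complexity class of Spirtes and Richardson's problem.

The dependence on $d$ and $k$ cannot be removed under the usual complexity assumptions.

**Theorem 3:** Deciding conditional independence equivalence is coNP-complete. It remains so for pairs of DAGs that differ in one edge, have no latent variables, and have only two observed variables that are not deterministic. Under the exponential time hypothesis (ETH), it cannot be decided in time $2^{o(k)}n^{O(1)}$, nor in time $f(d)\,n^{o(d)}$ for any computable $f$. These conclusions also hold if only statements about disjoint sets are compared.

Thus, unless P = NP, no criterion that is checkable in polynomial time extends the theorem of Spirtes and Richardson to all DAGs with deterministic variables.

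One may prefer to compare only statements about disjoint sets, in which case equivalent DAGs need not have the same derived variables. We obtain a polynomial time test for that version under a stronger hypothesis, which still holds whenever there is no selection or no determinism.

**Theorem 4:** Suppose that no observed variable which is an ancestor of a selection variable in one of two reduced DAGs is derived in either of them. Then whether they entail the same statements about disjoint sets can be decided in time $O(m^2(n+e))$.

## Appendix

A **walk** is a path on which vertices may repeat. An interior occurrence of a vertex is a **collider** if both adjoining edges point into it. A walk **d-connects** its endpoints given $W$ if its colliders are in $W$ and its other vertices are outside $W$. Disjoint sets $X,Y$ outside $W$ are **d-separated** given $W$ if no such walk joins them. This agrees with the usual definition by paths, and can be tested in $O(n+e)$ time (Shachter 1998). The **moral graph** of a set of vertices closed under ancestors joins two of them if one is a parent of the other or they have a common child in the set.

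We use two results of Lauritzen et al. (1990). First, d-separation implies conditional independence in every distribution that factorizes according to the DAG. Second, $X$ and $Y$ are d-separated given $W$ if and only if $W$ separates them in the moral graph of $\mathrm{An}(X\cup Y\cup W)$.

Conditional independence in any distribution is symmetric, holds trivially when one side is empty, and has the following properties for disjoint sets. Juxtaposition denotes union.

- **Decomposition:** $X\perp YW\mid Z$ implies $X\perp Y\mid Z$.
- **Weak union:** $X\perp YW\mid Z$ implies $X\perp Y\mid ZW$.
- **Contraction:** $X\perp Y\mid Z$ and $X\perp W\mid ZY$ imply $X\perp YW\mid Z$.

The set of statements entailed by a DAG therefore has these properties too. It is an example of a **semigraphoid**, meaning a set of statements that contains the trivial ones and is closed under symmetry and these three rules. A semigraphoid is **compositional** if $X\perp Y\mid Z$ and $X\perp W\mid Z$ imply $X\perp YW\mid Z$.

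**Lemma 1:** Deleting a latent deterministic vertex $\ell$, and adding an edge from each of its parents to each of its children, does not change the entailed statements. All such vertices can be removed in $O(n^3)$ time.

Proof. Given a distribution compatible with the old graph, substitute the function defining $\ell$ into the conditional distributions of its children. This shows that the marginal distribution of the other vertices is compatible with the new graph. In particular, deterministic children remain deterministic. Conversely, extend a distribution compatible with the new graph by letting $\ell$ be the tuple of values of its former parents. The result is compatible with the old graph.

After all deletions, there is an edge $u\to w$ exactly when the original graph has a directed path from $u$ to $w$ whose interior vertices are latent and deterministic. One search from each vertex finds these edges. ∴

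From now on $G$ is reduced. For $Z\subseteq\mathbf O$, the **closure** $[Z]$ is the smallest subset of $\mathbf O$ that contains $Z$ and contains a derived vertex $q$ whenever it contains $P(q)$. The next lemma is the criterion of Geiger, Verma and Pearl (1990), in the form we need. We include a proof to cover overlapping sets.

**Lemma 2:** $G$ entails $X\perp Y\mid Z$ if and only if $X\setminus[Z]$ and $Y\setminus[Z]$ are disjoint and d-separated given $[Z]\cup\mathbf S$. In particular, $G$ entails $x\perp x\mid Z$ if and only if $x\in[Z]$, and the entailed statements form a compositional semigraphoid.

Proof. Put $W=[Z]\cup\mathbf S$. In a compatible distribution every member of $W$ is a function of $Z\cup\mathbf S$. So conditioning on $W$ is the same as conditioning on $Z\cup\mathbf S$, and the condition is sufficient.

Suppose it fails. Then a walk d-connects some $x\in X\setminus[Z]$ to some $y\in Y\setminus[Z]$ given $W$; the walk may consist of the single vertex $x=y$. Cut it at its colliders into pieces $T_1,\dots,T_r$. Each piece consists of two directed paths, possibly trivial, leaving a vertex $t_i\notin W$. A deterministic vertex outside $W$ has a parent outside $W$. Hence there is a directed path outside $W$ from a non-deterministic vertex $s_i$ to $t_i$, where possibly $s_i=t_i$.

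Generate independent fair bits $\varepsilon_i$ at the vertices $s_i$. Copy $\varepsilon_i$ along the path to $t_i$, and then along the vertices of $T_i$ that are outside $W$. The value of a vertex outside $W$ is the list of bits it receives or generates. The collider between $T_i$ and $T_{i+1}$ records only $\varepsilon_i+\varepsilon_{i+1}$ modulo 2, with one entry for each of its occurrences. All other vertices are constant. This distribution is compatible with $G$. Given $W$, the bit $\varepsilon_1$ is still fair and determines $\varepsilon_r$. Since $x$ carries $\varepsilon_1$ and $y$ carries $\varepsilon_r$, they are dependent.

Composition holds because the criterion is a condition on individual pairs $x\in X$, $y\in Y$. ∴

**Lemma 3:** (a) Every observed $x\notin[Z]$ is the last vertex of a chain disjoint from $[Z]$. (b) If $F$ is a union of chains, then $[\mathbf O\setminus F]=\mathbf O\setminus F$.

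Proof. A derived vertex outside $[Z]$ has an observed parent outside $[Z]$. Follow such parents back from $x$ until a vertex that is not derived is reached. This proves (a). For (b), every derived member of $F$ has a parent in $F$, so the closure rule adds nothing to $\mathbf O\setminus F$. ∴

For ancestral $A$, a **separation of $H_A$** is a statement $X\perp Y\mid Z$ about disjoint subsets of $A$ such that every path from $X$ to $Y$ in $H_A$ meets $Z$. It is **full** if $X\cup Y\cup Z=A$. Every separation follows from a full one by decomposition: replace $X$ by all the vertices reachable from it while avoiding $Z$, and $Y$ by the rest of $A\setminus Z$.

**Lemma 4:** Let $A$ be ancestral.

(a) If $X\perp Y\mid Z$ is a separation of $H_A$, then $X$ and $Y$ are d-separated given $Z\cup\mathbf S$. The converse holds for disjoint $X,Y,Z$ when $A=\mathrm{An}_{\mathbf O}(X\cup Y\cup Z)$.

(b) If $v$ is terminal in $A$, then $A\setminus\{v\}$ is ancestral, $H_{A\setminus\{v\}}$ is a subgraph of $H_A$, and $N_A(v)$ is a clique in $H_A$.

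Proof. The observed vertices of $\mathrm{An}(A\cup\mathbf S)$ are exactly those of $A$. So two members of $A\setminus Z$ are joined in its moral graph by a path avoiding $Z\cup\mathbf S$ if and only if they are joined in $H_A$ by a path avoiding $Z$. Moral graphs can only gain edges as the set of vertices grows. Part (a) now follows from the moralization criterion, and the first two claims of (b) follow from the definitions.

A terminal vertex $v$ has no child in $\mathrm{An}(A\cup\mathbf S)$. Its neighbors in the moral graph are therefore its parents, and these are pairwise adjacent. Take paths with latent interiors from $v$ to distinct $u,w\in N_A(v)$. Their second vertices are equal or adjacent. Deleting $v$ and joining the paths there gives a walk from $u$ to $w$ with latent interior. Hence $u$ and $w$ are adjacent in $H_A$. ∴

In the next proof, the case of one or two terminal vertices follows the inductive argument of Lauritzen et al. (1990) and Richardson (2003). The last case is what makes a short list sufficient.

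**Lemma 5:** Let $J$ be a compositional semigraphoid on $\mathbf O$ that contains the statements (B2) of $G$ and all separations of $H_U$. Then $J$ contains $X\perp Y\mid Z$ whenever $X$ and $Y$ are d-separated given $Z\cup\mathbf S$ in $G$.

Proof. By Lemma 4(a), it suffices to show that $J$ contains every separation of $H_A$, for every ancestral $A$. We use induction on $|A|$. By Lemma 4(b), the induction hypothesis gives:

(∗) If $t$ is terminal in $A$, then $J$ contains every separation of $H_A$ in which $t$ does not occur.

Every vertex of $A\setminus U$ is an ancestor of a terminal vertex. So if $A$ has no terminal vertex, then $A=U$ and the claim holds by hypothesis.

Suppose that $A$ has one or two terminal vertices, $u$ and $v$, possibly equal. Then $A=\mathrm{An}_{\mathbf O}(\{u,v\})$, so $J$ contains the statement (B2) for $v$ and $A$. Let $X\perp Y\mid Z$ be a full separation of $H_A$.

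If $v\in X$, then $N_A(v)$ is disjoint from $Y$. Weak union applied to (B2) gives $v\perp Y\mid Z\cup(X\setminus\{v\})$. By (∗) we have $X\setminus\{v\}\perp Y\mid Z$. Contraction gives $X\perp Y\mid Z$. The case $v\in Y$ is symmetric.

If $v\in Z$, the clique $N_A(v)$ cannot meet both $X$ and $Y$. Say it misses $Y$. Then $X\cup\{v\}\perp Y\mid Z\setminus\{v\}$ is a full separation of the kind just treated. Weak union gives $X\perp Y\mid Z$.

Finally, suppose that $A$ has at least three terminal vertices. By composition, it is enough to treat separations $x\perp y\mid Z$ of single vertices. We treat all of these by a second induction, on $|Z|$. Choose a terminal vertex $t\notin\{x,y\}$. If $t\notin Z$, then (∗) applies.

Otherwise put $Z'=Z\setminus\{t\}$. Since $N_A(t)$ is a clique, a path passing through $t$ can be shortened so as to skip $t$. Hence $Z'$ also separates $x$ from $y$. It follows that $Z'$ separates $t$ from at least one of them, say from $y$. By the second induction, $J$ contains $x\perp y\mid Z'$ and $t\perp y\mid Z'$. Composition gives $\{x,t\}\perp y\mid Z'$, and weak union gives $x\perp y\mid Z$. ∴

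It remains to obtain the separations of $H_U$. Without the intersection property, statements about single vertices and their neighbors do not suffice, and chains take their place. Below, $G'$ is a second reduced DAG with the same observed variables. Its selection set is $\mathbf S'$ and its closure is $[\,\cdot\,]'$. The set $U$ and the graph $H_U$ always refer to $G$.

**Lemma 6:** Suppose that $[Z]\cap U=[Z]'\cap U$ for all $Z\subseteq U$, and that $G'$ entails the statements (B3) of $G$. Then $G'$ entails every separation of $H_U$.

Proof. Form $G''$ from $G'$ by declaring the members of $\mathbf O\setminus U$ latent and reducing. By Lemma 1, $G'$ and $G''$ entail the same statements about $U$. By Lemma 2, closures are determined by entailed statements. So the closure of $Z\subseteq U$ in $G''$ is $[Z]\cap U$.

Suppose that $G''$ does not entail some full separation $X\perp Y\mid Z$ of $H_U$. Put $X^\circ=X\setminus[Z]$ and $Y^\circ=Y\setminus[Z]$. By Lemma 2, some walk in $G''$ d-connects $X^\circ$ to $Y^\circ$ given $([Z]\cap U)\cup\mathbf S'$. Take a shortest one, with endpoints $x\in X^\circ$ and $y\in Y^\circ$. None of its interior vertices is in $X^\circ\cup Y^\circ$, since otherwise a shorter subwalk would do. Because the separation is full, all of its interior non-colliders are latent in $G''$.

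By Lemma 3(a), $G$ has chains $C$ and $C'$ that end at $x$ and $y$ and are disjoint from $[Z]$. They consist of ancestors of $x$ and $y$, so they are selected chains. Each is connected in $H_U$ and avoids $Z$. Hence $C\subseteq X^\circ$ and $C'\subseteq Y^\circ$.

Put $Z^*=U\setminus(C\cup C')$. This set contains $[Z]\cap U$, and by Lemma 3(b) it is its own closure in $G''$. The colliders of our walk lie in $Z^*\cup\mathbf S'$, and its other vertices do not. By Lemma 2, $G''$ does not entail $x\perp y\mid Z^*$.

On the other hand, no edge of $H_U$ joins $X$ to $Y$, so $C'$ is disjoint from $C\cup N_U(C)$. Weak union applied to the statement (B3) for $C$ gives $C\perp C'\mid Z^*$. Decomposition gives $x\perp y\mid Z^*$, a contradiction. ∴

**Theorem 1:** Two DAGs with the same observed variables are conditional independence equivalent if and only if each entails the basic statements of the other.

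Proof. By Lemma 1 we may take both DAGs, $G$ and $G'$, to be reduced. A DAG entails its statements (B1) by Lemma 2. It entails (B2) and (B3) because they are separations of the graphs $H_A$. So the condition is necessary.

Suppose the condition holds. Since $G'$ entails the statements (B1) of $G$, we have $q\in[P(q)]'$ for every derived vertex $q$ of $G$. Thus $[Z]'$ is closed under the rules defining $[Z]$, and $[Z]\subseteq[Z]'$. By symmetry, the two closures are equal for every $Z$.

By Lemma 6, $G'$ entails all separations of $H_U$. Apply Lemma 5 to the statements about disjoint sets that $G'$ entails. It follows that $G'$ entails $X\perp Y\mid Z$ whenever $X$ and $Y$ are d-separated given $Z\cup\mathbf S$ in $G$.

Now let $X\perp Y\mid Z$ be any statement entailed by $G$. By Lemma 2 and the preceding paragraph, $G'$ entails
$$X\setminus[Z]\ \perp\ Y\setminus[Z]\ \mid\ [Z].$$
Since $[Z]=[Z]'$, Lemma 2 shows that $G'$ entails $X\perp Y\mid Z$. The same argument applies with the graphs exchanged. ∴

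**Theorem 2:** (a) Equivalence of reduced DAGs can be decided in time $O((m^2+\pi)(n+e))$, with $\pi\le\min(m^{d+1},m2^k)$. (b) For every fixed bound on $d$ the problem is NL-complete, and it is NL-hard when $\mathbf D=\mathbf S=\emptyset$.

Proof. (a) Each graph has at most $m+m^2+\pi$ basic statements. The selected chains can be listed by depth first search within $U$, starting from the vertices that are not derived and following edges into derived vertices. Every node of the search tree is a different selected chain.

For given $u,v$, one search finds $\mathrm{An}(\{u,v\}\cup\mathbf S)$. The vertex $v$ is terminal exactly when it has no child in this set. To find $N_A(C)$ we need not build the moral graph, whose edges are the pairs lying in a common family, a **family** being a vertex together with its parents. Search from $C$, passing from vertices to the families that contain them and from families to their members. Continue only from latent members, and record the observed members outside $C$. Each family is scanned at most once, so this takes $O(n+e)$ time.

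To test a statement in the other graph, compute the closure of its conditioning set in topological order and make the test of Lemma 2. This also takes $O(n+e)$ time. Theorem 1 gives the stated bound.

A selected chain is a nonempty set of at most $d+1$ observed vertices, so $\pi\le m^{d+1}$. It also consists of one vertex that is not derived and a set of derived vertices of $U$, so $\pi\le m2^k$.

(b) For fixed $d$, a basic statement is specified by a bounded number of vertices. Each of the following relations is definable from the input and the preceding relations, using first order operations and transitive closure:

- the edges of the reduced graphs, and being derived;
- ancestry, and membership in $U$ and in $\mathrm{An}_{\mathbf O}(\{u,v\})$;
- adjacency in the corresponding graphs $H_A$, and membership in the three sets of a specified basic statement;
- membership in the closure of its conditioning set $Z$, since by Lemma 3 a vertex is outside $[Z]$ exactly when it ends a chain avoiding $Z$;
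- d-connection given that closure and the selection variables, which is reachability among pairs consisting of a vertex and a direction of arrival.

So the condition of Theorem 1 is expressed by a fixed formula of first order logic with transitive closure. Every such formula can be evaluated in NL (Immerman 1988).

For hardness, we reduce from reachability in DAGs, which is NL-complete. Given a DAG and distinct vertices $a,b$, delete the edges into $a$ and declare all vertices other than $a,b$ latent. The result fails to entail $a\perp b$ exactly when it has a directed path from $a$ to $b$. That is exactly when it is equivalent to $a\to b$. ∴

The next construction adapts the idea of a path that must avoid forbidden pairs of vertices (Gabow, Maheshwari and Osterweil 1976).

**Theorem 3:** Equivalence is coNP-complete, even for DAGs that differ in one edge, have no latent variables, and have only two non-deterministic observed variables. Under ETH it cannot be decided in time $2^{o(k)}n^{O(1)}$ or $f(d)\,n^{o(d)}$. The same holds if only statements about disjoint sets are compared.

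Proof. A statement entailed by exactly one of the graphs certifies non-equivalence, and it can be checked in polynomial time by Lemmas 1 and 2. So the problem is in coNP.

For hardness, let $\Gamma$ be an undirected graph whose $N$ vertices are partitioned into nonempty classes $V_1,\dots,V_r$. A **multicolored clique** is a clique with one vertex in each class. Deciding whether one exists is NP-complete. Under ETH it cannot be done in time $f(r)N^{o(r)}$ (Chen et al. 2006, applied to the instance with $r$ copies of a graph's vertex set). Nor can it be done in time $2^{o(N)}$ (Impagliazzo, Paturi and Zane 2001, applied to the usual reduction from 3-SAT with one class of three vertices per clause).

The observed vertices form two halves. The first half has the layers
$$\{a_0\},\quad\{a_v:v\in V_1\},\quad\dots,\quad\{a_v:v\in V_r\},\quad\{a_*\}.$$
Every vertex except $a_0$ is deterministic, and its parents are all the vertices of the preceding layer. The second half is a copy with vertices $b_0$, $b_v$ and $b_*$.

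Say that $(v,w)$ is a **conflict** if $v\ne w$ and the two vertices are in the same class or are non-adjacent in $\Gamma$. For each conflict, add a selection variable with parents $a_v$ and $b_w$. Add a selection variable $s$ with parent $a_*$, and another with parent $b_*$. This is $G_1$. Obtain $G_2$ by adding the edge $b_*\to s$.

The two graphs have the same closures, and $U=\mathbf O$ in both. Let $H^1$ and $H^2$ be their graphs $H_U$. In $H^1$, the only edges between the halves are the edges $a_v - b_w$ for conflicts $(v,w)$. The graph $H^2$ has the single additional edge $a_* - b_*$.

Fix $Z$ and put $F=\mathbf O\setminus[Z]$. By Lemmas 2 and 4(a), $G_i$ fails to entail $X\perp Y\mid Z$ exactly when some component of the subgraph of $H^i$ induced by $F$ meets both $X$ and $Y$. By Lemma 3(a), every vertex of $F$ is joined within $F$ to $a_0$ or $b_0$, according to its half. So each half of $F$ is connected or empty. Consequently the graphs disagree on a statement with conditioning set $Z$ if and only if

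(†) $a_*,b_*\in F$, and there is no conflict $(v,w)$ with $a_v,b_w\in F$.

Suppose (†) holds. Chains in $F$ ending at $a_*$ and $b_*$ pass through every layer. They pick out vertices $v_i,w_i\in V_i$ such that no pair $(v_i,w_j)$ is a conflict. Taking $i=j$ gives $v_i=w_i$. Taking $i\ne j$ then shows that $v_1,\dots,v_r$ form a multicolored clique.

Conversely, given a multicolored clique, let $F$ be the union of the two chains that run from $a_0$ to $a_*$ and from $b_0$ to $b_*$ through the copies of its vertices. Put $Z=\mathbf O\setminus F$. By Lemma 3(b), $[Z]=Z$, so (†) holds. In fact $G_1$ entails $a_0\perp b_0\mid Z$ and $G_2$ does not, and this is a statement about disjoint sets.

Hence, under either convention, the DAGs are equivalent if and only if $\Gamma$ has no multicolored clique. They have $O(N^2)$ vertices and edges, with $d=r+1$ and $k=2N+2$. All the claims follow. ∴

**Theorem 4:** If no observed ancestor of a selection variable in one of two reduced DAGs is derived in either, then whether they entail the same statements about disjoint sets can be decided in time $O(m^2(n+e))$.

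Proof. Replace (B1) by

**(B1′)** $q\perp\mathbf O\setminus(\{q\}\cup P(q))\mid P(q)$, for each derived vertex $q$.

The statements (B1′), (B2) and (B3) of $G$ concern disjoint sets and are entailed by $G$. We show that if $G'$ entails them, then it entails every statement about disjoint sets that $G$ does.

No vertex of $U$ is derived in either graph, so $[Z]\cap U=Z=[Z]'\cap U$ for $Z\subseteq U$. By Lemmas 6 and 5, $G'$ entails every statement given by a d-separation in $G$.

By composition it is enough to consider a statement $x\perp y\mid Z$ entailed by $G$, with $x\ne y$ and $x,y\notin Z$. We use downward induction on $|Z|$. If $[Z]=Z$, the statement is a d-separation in $G$ by Lemma 2, and we are done.

Otherwise $G$ has a derived vertex $q\notin Z$ with $P(q)\subseteq Z$. By (B1′) and weak union, $G'$ entails $q\perp\mathbf O\setminus(Z\cup\{q\})\mid Z$. If $q$ is $x$ or $y$, decomposition finishes the argument. If not, then $G$ entails $x\perp y\mid Z\cup\{q\}$, because $[Z\cup\{q\}]=[Z]$. By induction so does $G'$. Since $G'$ also entails $q\perp y\mid Z$, contraction and decomposition give $x\perp y\mid Z$.

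It therefore suffices to test each graph's modified list in the other graph. All selected chains are single vertices, so there are $O(m^2)$ statements. As in Theorem 2, each is formed and tested in $O(n+e)$ time. ∴

## Bibliography

Ali, R. A., Richardson, T., Spirtes, P. (2009). Markov equivalence for ancestral graphs. Annals of Statistics, 37, 2808–2837.

Chen, J., Huang, X., Kanj, I., Xia, G. (2006). Strong computational lower bounds via parameterized complexity. Journal of Computer and System Sciences, 72, 1346–1367.

Gabow, H., Maheshwari, S., Osterweil, L. (1976). On two problems in the generation of program test paths. IEEE Transactions on Software Engineering, 2, 227–231.

Geiger, D., Verma, T., Pearl, J. (1990). Identifying independence in Bayesian networks. Networks, 20, 507–534.

Hu, Z., Evans, R. (2020). Faster algorithms for Markov equivalence. Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence, PMLR 124, 739–748.

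Immerman, N. (1988). Nondeterministic space is closed under complementation. SIAM Journal on Computing, 17, 935–938.

Impagliazzo, R., Paturi, R., Zane, F. (2001). Which problems have strongly exponential complexity? Journal of Computer and System Sciences, 63, 512–530.

Kang, C., Tian, J. (2009). Markov properties for linear causal models with correlated errors. Journal of Machine Learning Research, 10, 41–70.

Lauritzen, S., Dawid, A., Larsen, B., Leimer, H. (1990). Independence properties of directed Markov fields. Networks, 20, 491–505.

Li, L., Dai, H., et al. (2024). On causal discovery in the presence of deterministic relations. Advances in Neural Information Processing Systems, 37.

Richardson, T. (2003). Markov properties for acyclic directed mixed graphs. Scandinavian Journal of Statistics, 30, 145–157.

Sadeghi, K., Lauritzen, S. (2014). Markov properties for mixed graphs. Bernoulli, 20, 676–696.

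Shachter, R. (1998). Bayes-Ball: the rational pastime. Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence, 480–487.

Spirtes, P., Richardson, T. (1997). A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. Proceedings of the Sixth International Workshop on Artificial Intelligence and Statistics.

Wienöbst, M., Bannach, M., Liśkiewicz, M. (2022). A new constructive criterion for Markov equivalence of MAGs. Proceedings of the 38th Conference on Uncertainty in Artificial Intelligence, PMLR 180, 2107–2116.
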